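# SECOND-ORDER CONDITIONS FOR ERROR BOUNDS AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ye proved that, in a Hilbert space, uniformly negative curvature at the infeasible points of an inequality $f(x)\le 0$ forces solvability and an error bound with exponent $1/2$. We show that this principle holds in a Banach space if and only if the space has an equivalent 2-uniformly smooth norm. We also identify its best constant, in terms of the least cost at which a dyadic martingale can leave the unit ball. The constant is $1$ exactly in Hilbert spaces and is $p-1$ in infinite-dimensional $L^p$ spaces with $2\le p<\infty$. In infinite dimensions, the local form of the bound is sharp even for least-squares residuals of finitely many quadratic equations. Every Banach space without such a norm carries a real-analytic function that is bounded together with its first two derivatives and has a direction of curvature less than $-1$ at every point.

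**Key words.** error bounds, existence of solutions, second-order conditions, uniform smoothness, martingales, Bellman equations

**AMS subject classifications.** 49J52, 90C26, 46B20, 46B09

## 1. Introduction.

Let $X$ be a nonzero real Banach space and let $f:X\to(-\infty,+\infty]$ be lower semicontinuous (l.s.c.). Write

$$S:=\{x\in X: f(x)\le0\},\qquad d_S(x):=\inf_{s\in S}\|x-s\|,\qquad f_+:=\max\{f,0\}.$$

The inequality $f(x)\le0$ has a *global error bound* with exponent $\gamma>0$ if $S$ is nonempty and $d_S\le\mu f_+^\gamma$ on $X$ for some $\mu>0$.

The subject goes back to Hoffman [12]. First-order sufficient conditions rest on Ekeland's principle [7] and are available in every Banach space, but they fail when $f$ has an infeasible stationary point. Wu and Ye [18, Theorem 3.1] showed that such points are harmless if $f$ has uniformly negative curvature, in some direction, at each nearly stationary infeasible point. The direction may vary arbitrarily with the point. They obtained both the nonemptiness of $S$ and an error bound with exponent $1/2$.

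Their argument is confined to Hilbert spaces, as they note in [18, Remark 3.2]. Huang and Ng [13] work in any Banach space but require negative curvature along a whole segment. He and Sun [11] extended the result of Wu and Ye to certain non-Hilbert spaces. This leaves the question of exactly which spaces allow a pointwise second-order condition to be turned into an error bound, and with what constant.

We answer this question in three steps.

First, we attach to $X$ a number $\kappa(X)\in[1,+\infty]$. If $X$ has an equivalent 2-uniformly smooth norm, then the curvature condition with parameter $c$ gives

$$d_S^2(x)\le \frac{\kappa(X)}{c}\,f(x)_+$$

(Theorem 2.4).

Second, we prove that in no Banach space can $\kappa(X)$ be replaced by a smaller number (Theorems 3.2 and 3.3), and we compute it for classical spaces (Theorem 3.4).

Third, we prove that $\kappa(X)$ is finite only when $X$ has such a norm. In all other spaces even the existence of solutions fails, and it fails for real-analytic functions with Lipschitz derivative (Theorems 4.3 and 4.4). This covers $c_0$, which has an equivalent $C^\infty$ norm, as well as $\ell_1$, which has no Fréchet differentiable bump function. The same geometric property decides whether every $C^2$ function that is bounded below has a minimizing sequence satisfying the first- and second-order optimality conditions asymptotically.

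The sufficiency of a 2-uniformly smooth norm, with an unspecified constant, follows from the Borwein–Preiss principle [2] as in [11, 18], and we do not claim it as new. To our knowledge the converse, the exact constant, and the analytic and quartic counterexamples are new.

Several of our tools are borrowed. The link between martingales and uniformly smooth norms is due to Pisier [17], and our extremal function is modeled on Burkholder's method [4]. Smooth norms are obtained from smooth functions in [9], and converses to smooth variational principles are studied in [8]. On Riemannian manifolds the counterpart of our problem is Omori's maximum principle [16], whose duality with barrier functions is developed in [15]. For Bellman equations associated with martingale exit times, see [14].

We use the following notation.

- $B(x,r)$ is the open ball with center $x$ and radius $r$.
- If $f(x)$ is finite, the *proximal subdifferential* $\partial^\pi f(x)$ consists of those $\xi\in X^*$ for which $f(x+h)\ge f(x)+\langle\xi,h\rangle-C\|h\|^2$ for some $C$ and all small $h$. For such $\xi$,
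$$d^2f(x|\xi):=\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle\xi,h\rangle}{\|h\|^2}.$$
- If $f$ is $C^2$ near $x$, then $\partial^\pi f(x)=\{f'(x)\}$, and we put
$$\nu(f,x):=\inf_{\|u\|\le1}f''(x)(u,u).$$
When either of $\nu(f,x)$ and $2d^2f(x|f'(x))$ is negative, the two are equal.
- Quotient spaces carry the quotient norm. A quotient map $\pi$ sends the open unit ball onto the open unit ball, so $\nu(\varphi\circ\pi,x)=\nu(\varphi,\pi x)$.
- $X$ is *2-smoothable* if it has an equivalent 2-uniformly smooth norm, that is, a norm $|\cdot|$ such that, for some constants $D$ and $K$,
$$\|x\|\le|x|\le D\|x\|,\qquad |x+u|^2+|x-u|^2\le2|x|^2+2K|u|^2\quad\text{for all }x,u\in X.\tag{1}$$

## 2. A second-order condition in Banach spaces.

We begin by defining the constant.

**DEFINITION 2.1.** *A dyadic martingale starting at $x$ is a finite sequence*

$$M_k=x+\sum_{i=1}^k\varepsilon_i\,u_i(\varepsilon_1,\dots,\varepsilon_{i-1}),\qquad 0\le k\le N,$$

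*where the $\varepsilon_i$ are independent uniform signs and the $u_i$ take values in $X$. Its cost is $\mathbb E\sum_i\|u_i\|^2$. It escapes if $\|M_N\|\ge1$ for every choice of signs. Let $V(x)$ be the infimum of the costs of escaping dyadic martingales starting at $x$, and set*

$$\kappa(X):=1/V(0),$$

*with $1/0=+\infty$.*

**LEMMA 2.2.** *Let $w:X\to\mathbb R$ be bounded on bounded sets, and suppose that, for some $C\geq0$,*

$$w(x+u)+w(x-u)-2w(x)\ge-2C\|u\|^2\quad\text{for all }x,u\in X.\tag{2}$$

*Then $t\mapsto w(x+tu)+Ct^2\|u\|^2$ is convex, $w$ is Lipschitz on bounded sets, and for each $x$ there is $\xi\in X^*$ such that*

$$w(x+h)\ge w(x)+\langle\xi,h\rangle-C\|h\|^2\quad\text{for all }h\in X.\tag{3}$$

*Proof.* The function of $t$ is midpoint convex and locally bounded, hence convex. For $\|u\|=1$ and $0<t\le1$ this gives

$$w(x+tu)-w(x)\le t\,[w(x+u)-w(x)+C],$$

which proves the Lipschitz property. Convexity also shows that the one-sided derivative $w'(x;h)$ exists and is at most $w(x+h)-w(x)+C\|h\|^2$. By (2),

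$$2w\big(x+t(h+k)/2\big)\le w(x+th)+w(x+tk)+O(t^2).$$

Thus $w'(x;\cdot)$ is sublinear and continuous. The Hahn–Banach theorem provides $\xi\in X^*$ with $\xi\le w'(x;\cdot)$. □

**LEMMA 2.3.**

(i) *$V$ is even, satisfies (2) with $C=1$, and $0\le V(x)\le(1-\|x\|^2)_+$. In particular, $\kappa(X)\ge1$.*

(ii) *If $F$ is a nonzero closed subspace or quotient of $X$, then $\kappa(F)\le\kappa(X)$.*

(iii) *If (1) holds, then $\kappa(X)\le KD^2$.*

*Proof.* (i) Clearly $V$ is even and vanishes outside $B(0,1)$. A single step of length $2$ shows that $V\le4$. Follow a first step $\pm u$ by escaping martingales from $x\pm u$, padded with zero steps to equal length. This gives

$$V(x)\le\|u\|^2+\tfrac12[V(x+u)+V(x-u)],$$

which is (2). For a unit vector $u$, the convex function $V(tu)+t^2$ equals $1$ at $t=\pm1$, so it is at most $1$ on $[-1,1]$.

(ii) The claim is immediate for subspaces. For a quotient, lift each step to $X$ with an arbitrarily small increase in norm. The lifted martingale still escapes.

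(iii) For an escaping martingale starting at $0$, repeated use of (1) gives

$$1\le\mathbb E|M_N|^2\le KD^2\,\mathbb E\sum_i\|u_i\|^2.\qquad\square$$

**THEOREM 2.4.** *Let $X$ be 2-smoothable, let $\kappa=\kappa(X)$, and let $f:X\to(-\infty,+\infty]$ be l.s.c. Suppose that, for some $x_0\in X$ and $0<c,r<+\infty$,*

$$d^2f(x|\xi)\le-c\quad\text{whenever } x\in B(x_0,r),\ \ 0<f(x)<cr^2,\ \ \xi\in\partial^\pi f(x),\ \ \|\xi\|<2cr.\tag{4}$$

*If $f(x_0)<cr^2/\kappa$, then $S\cap B(x_0,r)$ is nonempty and*

$$d_S^2(x_0)\le\frac\kappa c\,f(x_0)_+.$$

*Proof.* Condition (4) persists when $r$ is decreased, so it suffices to show that $S$ meets $B(x_0,r)$. Passing to $f(x_0+r\,\cdot)/(cr^2)$, we may assume that $x_0=0$ and $c=r=1$.

Suppose that $f>0$ on $B(0,1)$. Since $f(0)<V(0)$, there is $t\in(0,1)$ with $f(0)<tV(0)$. The function $g:=f_+-tV$ is l.s.c., and $g(0)<0<\inf g+1$.

Fix $\lambda>0$. We apply the Borwein–Preiss principle [2], in the form of [3, Theorem 2.5.3], with the norm in (1). It gives a point $\bar x$ with $g(\bar x)\le g(0)$ and a function

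$$\Delta(x)=\sum_{i\ge1}\mu_i|x-y_i|^2,\qquad \mu_i\ge0,\quad\sum_i\mu_i=1,\quad|y_i-\bar x|\le\lambda,$$

such that $\bar x$ minimizes $g+\lambda^{-2}\Delta$ on $X$. From $g(\bar x)<0$ we get $\bar x\in B(0,1)$ and $0<f(\bar x)<1$.

The function $-\Delta$ satisfies (2) with $C=KD^2$. Let $\xi_1$ and $\xi_2$ be given by (3) at $\bar x$ for $V$ and $-\Delta$, respectively. Taking unit vectors $h$ in (3) and using $0\le V\le1$, we get $\|\xi_1\|\le2$. Since $\Delta(\bar x)-\Delta(\bar x+h)\le2\lambda|h|$, we also have $\|\xi_2\|\le2D\lambda$.

Put $\xi:=t\xi_1+\lambda^{-2}\xi_2$. Then $\|\xi\|\le2t+2D/\lambda$, and the minimality of $\bar x$ gives

$$f(\bar x+h)\ge f(\bar x)+\langle\xi,h\rangle-(t+KD^2\lambda^{-2})\|h\|^2$$

for all small $h$. Hence $\xi\in\partial^\pi f(\bar x)$. For large $\lambda$ we have $\|\xi\|<2$ and $d^2f(\bar x|\xi)>-1$, contrary to (4). □

*Remark* 2.1. In a Hilbert space $\kappa=1$ by Lemma 2.3. Under the hypotheses of [18, Theorem 3.1] with a finite $\epsilon\le\delta^2/(8\mu)$, we may take $c=2/\mu$ and $r=\sqrt{\epsilon/c}$. The constant $2\mu$ there then becomes $\mu/2$. Since $f$ is only assumed to be l.s.c., it may be a maximum of constraint functions plus the indicator function of a closed set.

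Next we obtain the counterpart of the mixed condition in [18, Theorem 3.3].

**COROLLARY 2.5.** *Let $X$ be 2-smoothable, let $\kappa=\kappa(X)$, let $f$ be proper and l.s.c., and let $c,\sigma>0$. Suppose that*

(i) *$d^2f(x|\xi)\le-c$ whenever $0<f(x)<+\infty$, $\xi\in\partial^\pi f(x)$, and $\|\xi\|<\sigma$.*

*Then $S$ is nonempty and*

$$d_S(x)\le\frac{2\kappa}{\sigma}f(x)_++\sqrt{\frac\kappa c\,f(x)_+}\quad\text{for all }x\in X.\tag{5}$$

*Suppose in addition that, for some $\epsilon>0$,*

(ii) *$\|\xi\|\ge\sigma$ whenever $0<f(x)<\epsilon$ and $\xi\in\partial^\pi f(x)$.*

*Then $d_S\le\big(2\kappa/\sigma+\sqrt{\kappa/(c\epsilon)}\big)f_+$ on $X$.*

*Proof.* Let $0<f(x)<+\infty$, $r=\sigma/(2c)$, and $0<\alpha<cr^2/\kappa$. Suppose that $\alpha<f(y)<+\infty$. Theorem 2.4, applied to $f-f(y)+\alpha$, gives a point of $B(y,r)$ where $f\le f(y)-\alpha$. Starting from $x$, at most $f(x)/\alpha$ such steps lead to a point where $f\le\min\{\alpha,f(x)\}$. One more application of the theorem yields

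$$d_S(x)\le rf(x)/\alpha+\sqrt{\kappa f(x)/c}.$$

Letting $\alpha\to cr^2/\kappa$ proves (5).

This argument uses (i) only at points where $f<f(x)+\sigma^2/(4c)$. If (ii) holds and $f(x)<\epsilon$, that requirement is vacuous for all large $c$, so $d_S(x)\le2\kappa f(x)/\sigma$. If $f(x)\ge\epsilon$, use $\sqrt{f(x)}\le f(x)/\sqrt\epsilon$ in (5). □

## 3. Sharpness of the constant.

A martingale describes finitely many steps of positive length. To test Theorem 2.4, we need instead a function with infinitesimal negative curvature at every infeasible point. Mollification need not preserve this property, because the direction changes from point to point. We therefore solve an elliptic equation on a finite-dimensional quotient of $X$.

Let $F$ be an $n$-dimensional normed space with a basis $b_1,\dots,b_n$ of unit vectors. For $0<\theta<1$ and a symmetric bilinear form $A$ on $F$, put

$$L_u(A):=\frac{1-\theta}2A(u,u)+\frac\theta{2n}\sum_{i=1}^nA(b_i,b_i),$$

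$$G_\theta(A):=\max_{\|u\|=1}L_u(A),\qquad \Lambda(A):=\max_{\|u\|=1}A(u,u).$$

The operator $G_\theta$ is sublinear, monotone, and uniformly elliptic. Moreover,

$$G_\theta(A)\le\tfrac12\Lambda(A)\ \text{ for all }A,\qquad G_\theta(A)\ge\tfrac{1-\theta}2\Lambda(A)\ \text{ for }A\succeq0.\tag{6}$$

We use the following standard consequences of the Evans–Krylov theory.

**PROPOSITION 3.1.**

(i) *If $\Omega\subset F$ is bounded, open, and convex, there is $v\in C^2(\Omega)\cap C(\overline\Omega)$ with $G_\theta(v'')=1$ in $\Omega$ and $v=0$ on $\partial\Omega$.*

(ii) *There is $h\in C^2(F)$ of at most linear growth with $h(y)-G_\theta(h''(y))=\|y\|$ for all $y\in F$.*

Part (i) is the Dirichlet problem for a Bellman equation on a domain with the exterior sphere property [10, Theorem 17.18]. In (ii), a continuous viscosity solution exists by [6, Theorem 5.1]. It is locally Hölder continuous, and then locally $C^{2,\alpha}$, by [5, Proposition 4.10 and Theorems 6.6 and 8.1].

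**THEOREM 3.2.** *Let $X$ be any Banach space and let $0<\mu<\kappa(X)$. Then there are a quotient map $\pi$ onto a finite-dimensional space $F$ and a continuous, compactly supported function $\varphi:F\to[0,\infty)$ such that*

(i) *$\varphi$ is $C^2$ and $\nu(\varphi,\cdot)<-2$ on $\{\varphi>0\}$;*

(ii) *$\varphi>0$ on the closed unit ball, and $\varphi(0)<1/\mu$.*

*Thus $f=\varphi\circ\pi$ satisfies $d^2f(x|f'(x))<-1$ at every $x\notin S$, and $S$ is nonempty, but $d_S^2(0)>\mu f(0)$.*

*Proof.* Choose an escaping martingale $(M_k)$ starting at $0$ with cost $\gamma<1/\mu$. Take a norming functional for each of the finitely many values of $M_N$, and let $F$ be the quotient of $X$ by the intersection of their kernels. Then $(\pi M_k)$ escapes in $F$ at cost at most $\gamma$.

Fix a small $\delta>0$. Let $v$ be given by Proposition 3.1(i) on the open unit ball $\Omega$ of $F$, and extend it by zero. The parameter $\theta$ will be chosen below.

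The equation excludes interior maxima, so $v<0$ in $\Omega$. Let $q$ be a quadratic form with $q\ge\|\cdot\|^2$. At an interior minimum of $v-2q$ we would have $G_\theta(v'')\ge2$. Hence $|v|\le2\max_{\overline\Omega}q$, a bound independent of $\theta$.

Choose a smooth concave function $\zeta$ with $\zeta=0$ on $[-\delta,\infty)$ and $\zeta'=1$ on $(-\infty,-2\delta]$. Then $0\le\zeta'\le1$ and $\zeta(t)\le t+2\delta$. The function $\zeta\circ v$ is $C^2$ on all of $F$, and concavity gives

$$L_u\big((\zeta\circ v)''\big)\le1\quad\text{for every unit vector }u.$$

Let $w$ be the convolution of $\zeta\circ v$ with a fixed smooth probability density supported in $B(0,\delta)$. Then $L_u(w'')\le1$, and $w''$ is bounded independently of $\theta$. Taking $\theta$ small, we obtain

$$w''(y)(u,u)\le2(1+\delta)\|u\|^2\quad\text{for all }y,u\in F.$$

Since $w(y)=0$ for $\|y\|\ge1+\delta$, summing this estimate along the martingale gives

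$$0=\mathbb E\,w\big((1+\delta)\pi M_N\big)\le w(0)+(1+\delta)^3\gamma.$$

The number $w(0)$ is an average of values of $\zeta\circ v$. Hence some $y_0\in B(0,\delta)$ satisfies

$$-v(y_0)\le(1+\delta)^3\gamma+2\delta.$$

Define

$$\varphi(y):=-\frac{1+\delta}{(1-2\delta)^2}\,v\big(y_0+(1-2\delta)y\big).$$

By (6), $\Lambda(v'')\ge2$ in $\Omega$, which gives (i). Property (ii) holds when $\delta$ is small enough. □

In infinite dimensions, systems of quadratic equations already exhibit the worst case.

**THEOREM 3.3.** *Let $X$ be infinite-dimensional and let $0<\mu<\kappa(X)$. Then there are continuous polynomials $f_1,\dots,f_m$ on $X$, of degree at most two, such that $f=\sum_if_i^2$ satisfies (4) with $x_0=0$ and $c=r=1$, and $f(0)<1/\mu$, but the system $f_1=\dots=f_m=0$ has no solution in $B(0,1)$.*

*Proof.* Take $\pi$, $F$, and $\varphi$ from Theorem 3.2. Approximate $\sqrt\varphi$ in $C^2$ on the closed unit ball. This gives a polynomial $p$ on $F$ with $p(0)^2<1/\mu$ and with $p>0$ and $\nu(p^2,\cdot)<-2$ on that ball.

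Compute the monomials of $p$ one at a time and then add them. This produces polynomials $q_j(y,z_1,\dots,z_{j-1})$, $1\le j\le N$, of degree at most two, such that the recursion $z_j=q_j$ ends with $z_N=p(y)$. Put $\rho_j(y,z):=z_j-q_j$. The triangular map $(y,z)\mapsto(y,\rho)$ has a polynomial inverse $z=Z(y,\rho)$, and $Z_N(y,0)=p(y)$.

By compactness, there are a finite subset $U$ of the open unit ball of $F$ and $\tau>0$ such that

$$\min_{u\in U}\frac{d^2}{dt^2}\Big|_{t=0}Z_N(y+tu,\rho)^2\le-2-\tau\quad\text{whenever }\|y\|\le1,\ \|\rho\|_2\le\tau.\tag{7}$$

Set

$$g(y,z):=z_N^2+\tau^{-2}\|\rho(y,z)\|_2^2.$$

This function is positive whenever $\|y\|\le1$.

Lift each $u\in U$ to $\tilde u\in X$ with $\|\tilde u\|<1$. Since $\ker\pi$ is infinite-dimensional, it contains vectors $w_1,\dots,w_N$ that are linearly independent modulo the span of these lifts. Hence there is a bounded linear map $P:X\to\mathbb R^N$ that annihilates every $\tilde u$ and sends $w_j$ to the $j$th coordinate vector. For large $T$, define

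$$f(x):=g\big(\pi x,\ Z(0,0)+TPx\big).$$

Then $f$ has the required form, $f>0$ on $B(0,1)$, and $f(0)=p(0)^2$.

To verify (4), let $\|x\|<1$, $f(x)<1$, and $\|f'(x)\|<2$. At the corresponding point $(y,z)$ we have $\|\rho\|_2<\tau$ and

$$|\partial g/\partial z_j|=|f'(x)w_j|/T\le2\|w_j\|/T.$$

Choose $u$ by (7). Let $\dot z$ and $\ddot z$ be the first two derivatives of $Z(y+tu,\rho)$ at $t=0$. They are bounded independently of $x$ and $T$. Put

$$h:=\tilde u+T^{-1}\sum_j\dot z_jw_j,$$

so that $\pi h=u$ and $TPh=\dot z$. The residual $\rho$ is constant along the curve $(y+tu,Z(y+tu,\rho))$. Hence the chain rule and (7) give

$$f''(x)(h,h)+\langle\nabla_zg,\ddot z\rangle\le-2-\tau.$$

For $T$ large, uniformly in $x$, we obtain $\|h\|\le1$ and $f''(x)(h,h)\le-2$. □

*Remark* 3.1. Degree four is the first degree at which the geometry of $X$ can destroy the bound. For continuous polynomials of degree at most three, Theorem 2.4 holds in every Banach space with $4$ in place of $\kappa$. Indeed, suppose that $f>0$ on $B(x_0,r)$ and $f(x_0)<cr^2/4$. Ekeland's principle gives $x$ with $\|x-x_0\|\le r/2$, $f(x)\le f(x_0)$, and $\|f'(x)\|<2cr$. The identity

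$$f(x+u)+f(x-u)=2f(x)+f''(x)(u,u)$$

and (4) then imply $f(x)\ge cr^2/4$, a contradiction.

We now compute the constant.

**THEOREM 3.4.**

(i) *$\kappa(X)=1$ if and only if $X$ is isometric to a Hilbert space.*

(ii) *If $X$ is an infinite-dimensional $L^p$ space and $2\le p<\infty$, then $\kappa(X)=p-1$.*

(iii) *$\kappa(\ell_p^n)=n^{2/p-1}$ for $1\le p\le2$.*

(iv) *$\lfloor\log_2(2n)\rfloor\le\kappa(\ell_\infty^n)\le2\ln(2n)$.*

*In particular, $\kappa=+\infty$ for $c_0$ and for infinite-dimensional $L^p$ spaces with $1\le p<2$ or $p=\infty$.*

*Proof.* (i) Hilbert spaces satisfy (1) with $K=D=1$. Conversely, let $V(0)=1$. Evenness and (2) give $V(x)\ge1-\|x\|^2$, so equality holds on the unit ball by Lemma 2.3(i). Then (2) and homogeneity give

$$\|x+u\|^2+\|x-u\|^2\le2\|x\|^2+2\|u\|^2\quad\text{for all }x,u\in X.$$

Applying this to the pair $x+u$, $x-u$ yields the reverse inequality. So the parallelogram law holds.

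(ii) The $L^p$ norm satisfies (1) with $D=1$ and $K=p-1$; see [1]. For the lower bound, note that $X$ contains an isometric copy of $L^p(\{-1,1\}^N)$ with the uniform measure. Let $s_1,\dots,s_N$ be the coordinate functions. For $0<t<1$, put $\rho:=\|1+ts_1\|_p>1$ and $a:=\rho^{-N}$. Define

$$M_0=0,\qquad M_1=\varepsilon_1a,\qquad M_{k+1}=M_k(1+t\varepsilon_{k+1}s_k)\quad(1\le k\le N).$$

Then $\|M_{k+1}\|_p=a\rho^k$ for every choice of signs. The martingale therefore escapes, at cost

$$a^2+\frac{t^2(1-a^2)}{\rho^2-1}.$$

Let $N\to\infty$ and then $t\to0$. Since $\rho^2=1+(p-1)t^2+o(t^2)$, we get $V(0)\le1/(p-1)$.

(iii) Comparison with the Euclidean norm gives the upper bound. Steps of length $n^{-1/p}$ along the $n$ coordinate axes give the lower bound.

(iv) Let $N=\lfloor\log_2(2n)\rfloor$. Then $\ell_1^N$ embeds isometrically in $\ell_\infty^{2^{N-1}}\subseteq\ell_\infty^n$, which gives the lower bound. For the upper bound, put $\beta=2\ln(2n)$ and

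$$\psi(x)=\beta^{-1}\ln\sum_i(e^{\beta x_i}+e^{-\beta x_i}).$$

Then $\psi\ge\|\cdot\|_\infty$, $\psi(0)=1/2$, and $\psi''(x)(u,u)\le\beta\|u\|_\infty^2$. An escaping martingale starting at $0$ with cost $\gamma$ therefore satisfies $1\le1/2+\beta\gamma/2$.

The last assertion follows from Lemma 2.3(ii). □

## 4. Necessity of 2-smoothability.

For a finite-dimensional normed space $F$, let $h_F$ be given by Proposition 3.1(ii) with $\theta=1/2$, and put $a(F):=h_F(0)$. If these numbers are bounded over the quotients of $X$, the functions $h_F$ produce a smooth norm. If they are unbounded, the same functions produce a counterexample.

**LEMMA 4.1.** *The function $h=h_F$ is even, convex, and 1-Lipschitz. With $a=a(F)$, it satisfies*

$$\max\{a,\|y\|\}\le h(y)\le a+\|y\|,\qquad 2(a-\|y\|)\le\Lambda(h''(y))\le4a.\tag{8}$$

*Moreover, $0<a\le2\sqrt{\kappa(F)}$.*

*Proof.* Write $G=G_{1/2}$. We first record a comparison principle. Let $w_1,w_2$ be $C^2$ functions of at most linear growth with

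$$w_1-G(w_1'')\le w_2-G(w_2'').$$

Let $q$ be a positive definite quadratic form and let $\delta>0$. At a maximum point of $w_1-w_2-\delta q$, monotonicity and sublinearity of $G$ give $w_1-w_2\le\delta G(q'')$. Hence $w_1-w_2-\delta q\le\delta G(q'')$ everywhere. Letting $\delta\to0$ gives $w_1\le w_2$.

Comparing $h$ with $h(-\,\cdot)$ shows that $h$ is even. Comparing $h(\cdot+z)$ with $h+\|z\|$ shows that it is 1-Lipschitz. Since $G$ and the norm are convex, the function

$$w=\tfrac12[h(\cdot+z)+h(\cdot-z)]$$

satisfies $w-G(w'')\ge\|\cdot\|$. So $h\le w$, and $h$ is convex.

It follows that $a\le h(y)\le a+\|y\|$ and $h(y)-\|y\|=G(h''(y))\ge0$. Together with (6), this proves (8). Also $a>0$, since otherwise $h$ would be the norm, which is not differentiable at $0$.

Finally, $f=3-2h/a$ is positive on $B(0,a/2)$, satisfies $\nu(f,\cdot)\le-2$ there, and has $f(0)=1$. Finite-dimensional spaces are 2-smoothable, so Theorem 2.4 gives $1\ge a^2/(4\kappa(F))$. □

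**LEMMA 4.2.** *Suppose that $A\ge1$ and $a(F)\le A$ for every nonzero finite-dimensional quotient $F$ of $X$. Then (1) holds for some norm, with $D=2$ and $K=256A^2+2$.*

*Proof.* For each nonempty finite set of nonzero functionals, consider the quotient map $\pi:X\to F$ by the intersection of their kernels. Direct these sets by inclusion. For each $x$ we eventually have $\|\pi x\|=\|x\|$. By Tychonoff's theorem, a subnet of the functions $h_F\circ\pi$ converges pointwise. Its limit $H$ is even, convex, and 1-Lipschitz, and

$$\|x\|\le H(x)\le\|x\|+A,\qquad H(x+u)+H(x-u)-2H(x)\le4A\|u\|^2.\tag{9}$$

Let $|\cdot|$ be the Minkowski functional of $\{H\le2A\}$. It is a norm with $\|x\|\le2A|x|\le2\|x\|$. Convexity along rays and $H(0)\le A$ give

$$|y|\le1+(H(y)-2A)_+/A\quad\text{for all }y\in X.\tag{10}$$

Let $|x|=1$, and let $\xi$ be a subgradient of $H$ at $x$. Then $H(x)=2A$ and $\langle\xi,x\rangle\ge A$. The functional $\ell:=\xi/\langle\xi,x\rangle$ satisfies $\ell(x)=1$ and $|\ell(u)|\le|u|$. For $w\in\ker\ell$ we have $H(x-w)\ge H(x)$, so (9) and (10) yield

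$$|x+w|\le1+4\|w\|^2\le1+16A^2|w|^2.$$

If $|u|\le1/2$, write $u=sx+w$ with $s=\ell(u)$. Then $|w|\le2|u|$ and

$$|x\pm u|\le1\pm s+\frac{16A^2|w|^2}{1\pm s}\le1\pm s+128A^2|u|^2.$$

Put $\delta:=|x+u|+|x-u|-2$, so that $0\le\delta\le2|u|$. We have shown that $\delta\le256A^2|u|^2$ for $|u|\le1/2$, and for larger $u$ this follows from $\delta\le2|u|$. Therefore

$$|x+u|^2+|x-u|^2\le\tfrac12(2+\delta)^2+2|u|^2\le2+2(256A^2+2)|u|^2.$$

By homogeneity, the norm $2A|\cdot|$ has the required properties. □

**THEOREM 4.3.** *Let $X$ be a Banach space that is not 2-smoothable, and let $\epsilon>0$. Then there is a real-analytic function $f:X\to\mathbb R$ such that, for all $x,u\in X$,*

$$|f(x)|\le\epsilon,\qquad\|f'(x)\|\le\epsilon,\qquad|f''(x)(u,u)|\le30\|u\|^2,\qquad\nu(f,x)<-1.$$

*Proof.* Let $\mathcal C$ be the algebra of functions $\varphi\circ\pi$, where $\pi$ is a quotient map onto a finite-dimensional space and $\varphi$ is $C^\infty$ and bounded together with each of its derivatives. Throughout the proof, $u$ ranges over the closed unit ball.

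*Step 1: a building block.* We claim that for all $R,\delta>0$ there is $g\in\mathcal C$ with

$$|g|\le\delta,\quad\|g'\|\le\delta,\quad-12\le g''(u,u)\le\delta\ \text{ on }X,\qquad\nu(g,x)\le-2\ \text{ for }\|x\|\le R.\tag{11}$$

By Lemma 4.2, there are quotients $F$ with $a=a(F)$ arbitrarily large. Choose a smooth function $\zeta$ with $0\le\zeta''\le1$, $\zeta'=-1$ on $(-\infty,3/2]$, and $\zeta=0$ on $[3,\infty)$. By Lemma 4.1, $q:=\zeta(h_F/a)$ is a compactly supported $C^2$ function on $F$ with

$$0\le q\le2,\qquad\|q'\|\le1/a,\qquad-4\le q''(u,u)\le1/a^2.$$

For $\|y\|\le a/2$ we have $q''(y)=-h_F''(y)/a$, and hence $\nu(q,y)\le-1$.

Put $s=2R/a$ and consider $3s^2q(\cdot/s)$. It is bounded by $24R^2/a^2$, and its derivative is bounded by $6R/a^2$. Its second derivative at $(u,u)$ lies between $-12$ and $3/a^2$, and $\nu\le-3$ on the ball of radius $R$. Take $a$ large, mollify slightly, and compose with the quotient map. This proves (11).

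*Step 2: a smooth function on all of $X$.* We may assume that $\epsilon\le1/4$. Put

$$\delta_k=2^{-k-3}\epsilon,\qquad t_k=1+2^{-k},\qquad t_k'=\tfrac12(t_k+t_{k+1}).$$

We construct $\gamma_k\in\mathcal C$, $k\ge0$, so that $f_k:=\gamma_0+\dots+\gamma_{k-1}$ satisfies

$$\nu(f_k,x)\le-t_k\quad\text{for }\|x\|\le k,\ k\ge1.\tag{12}$$

Let $\omega_0=1$, and let $\gamma_0=g_0$ be given by (11) with $R=1$ and $\delta=\delta_0$.

Suppose that $f_k$ has been constructed. The function $\nu(f_k,\cdot)$ factors through a Lipschitz function on a finite-dimensional quotient. Hence there is $\omega_k\in\mathcal C$ with $0\le\omega_k\le1$ and

$$\omega_k=0\ \text{ where }\nu(f_k,\cdot)\le-t_k,\qquad\omega_k=1\ \text{ where }\nu(f_k,\cdot)\ge-t_k'.$$

Take $g_k$ from (11) with $R=k+1$ and with $\delta\le\delta_k$ so small that $\gamma_k:=\omega_kg_k$ satisfies

$$|\gamma_k|\le\delta_k,\qquad\|\gamma_k'\|\le\delta_k,\qquad|\gamma_k''(u,u)-\omega_kg_k''(u,u)|\le\delta_k.\tag{13}$$

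In particular, $\gamma_j''(u,u)\le2\delta_j$ for all $j\le k$, and so $f_k''(u,u)\le\epsilon/2$.

Let $\|x\|\le k+1$. If $\nu(f_k,x)<-t_k'$, then

$$\nu(f_{k+1},x)\le-t_k'+2\delta_k\le-t_{k+1}.$$

Otherwise $\omega_k(x)=1$, and

$$\nu(f_{k+1},x)\le-2+\epsilon/2+\delta_k\le-t_{k+1}.$$

This completes the induction.

By (12), $\omega_k$ and $\gamma_k$ vanish on $B(0,k)$ for $k\ge1$. Thus $\tilde f:=\sum_k\gamma_k$ is a locally finite sum, and $\nu(\tilde f,\cdot)\le-1$ on $X$. By (13), both $|\tilde f|$ and $\|\tilde f'\|$ are at most $\epsilon/4$.

Given $x$, let $k$ be the last index with $\omega_k(x)>0$. Then $\nu(f_k,x)\ge-3/2$, where $f_0=0$. So (11) and (13) give

$$-14\le-\tfrac32-12-\tfrac\epsilon4\le\tilde f''(x)(u,u)\le\tfrac\epsilon2.$$

*Step 3: analyticity.* Give the complexification $X_{\mathbb C}$ the norm

$$\|x+iy\|=\sup_{\ell\in X^*,\ \|\ell\|\le1}|\ell(x)+i\ell(y)|.$$

We approximate each $\gamma_k$ by the restriction of an entire function $\hat\gamma_k$ that is real on $X$. The errors in the value and the first two derivatives will be at most $\delta_k$ on $X$. For $k\ge1$ we also require $|\hat\gamma_k|\le2^{-k}$ on the ball of radius $k/10$ in $X_{\mathbb C}$.

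Write $\gamma_k=\varphi\circ\pi$. Gaussian convolutions of $\varphi$ are entire and converge to $\varphi$ uniformly with their derivatives. This settles the case $k=0$.

For $k\ge1$, choose finitely many $\ell_j\in X^*$ of norm at most one with $\max_j|\ell_j(x)|\ge\|\pi x\|/2$. Choose a smooth function $\beta$ that equals $1$ on $[-k/4,k/4]$ and vanishes outside $(-k/2,k/2)$. Since $\varphi$ vanishes on the open ball of radius $k$,

$$\gamma_k=(\varphi\circ\pi)\Big(1-\prod_j\beta\circ\ell_j\Big).$$

In this formula, first replace $\varphi$ by a sufficiently close Gaussian convolution, and fix it. Then replace $\beta$ by its Gaussian convolution $\beta_s$, for which

$$1-\beta_s(z)=\frac1{s\sqrt\pi}\int_{|t|\ge k/4}(1-\beta(t))\,e^{-(z-t)^2/s^2}\,dt.$$

For $|z|\le k/10$ and $|t|\ge k/4$,

$$\operatorname{Re}\big[(z-t)^2\big]\ge(|t|-k/10)^2-(k/10)^2\ge t^2/5.$$

Hence $\beta_s\to1$ uniformly on this disc as $s\to0$. A sufficiently small $s$ gives the required $\hat\gamma_k$.

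The series $f:=2\sum_k\hat\gamma_k$ converges uniformly on bounded subsets of $X_{\mathbb C}$, so $f$ is real-analytic on $X$. It differs from $2\tilde f$ by at most $\epsilon/2$ in its value and its first two derivatives. The stated estimates follow from Step 2. □

*Remark* 4.1. For the function $f+2\epsilon$, the curvature condition holds at every point, yet $S$ is empty. The second derivative in Theorem 4.3 cannot be uniformly continuous on $X$. If it were, a step of fixed length from any point would decrease $f$ by a fixed amount, and $f$ would be unbounded below.

*Example* 4.1. Assuming solvability does not restore the error bound. Let $X$ not be 2-smoothable, let $g$ be given by Theorem 4.3 with $\epsilon=1/12$, and let $\ell\in X^*$ have norm one. Define

$$f(x):=\arctan\ell(x)+3g(x).$$

Since $|\arctan''|\le1$, we have $\nu(f,\cdot)\le-2$ on $X$. If $0<f(x)<1/2$, then $|\arctan\ell(x)|<3/4$, so $|\ell(x)|<1$ and $\|f'(x)\|>1/4$. Thus conditions (i) and (ii) of Corollary 2.5 hold with $c=1$, $\sigma=1/4$, and $\epsilon=1/2$.

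The set $S$ is nonempty and lies in $\{\ell\le1\}$, so $d_S$ is unbounded. Since $f$ is bounded, there is no global error bound with any exponent. In particular, in such a space the segment condition of Huang and Ng [13] cannot be replaced by the pointwise condition.

We can now state the characterization.

**THEOREM 4.4.** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is 2-smoothable.*

(ii) *$\kappa(X)<+\infty$.*

(iii) *There is $\mu>0$ with the following property. If $f$ is proper and l.s.c., and $d^2f(x|\xi)\le-1$ whenever $0<f(x)<+\infty$ and $\xi\in\partial^\pi f(x)$, then $S$ is nonempty and $d_S^2\le\mu f_+$ on $X$.*

(iv) *Every real-analytic function that is bounded together with its first two derivatives, and satisfies conditions (i) and (ii) of Corollary 2.5, has a global error bound with some exponent.*

(v) *Every $C^2$ function $f$ that is bounded below admits a sequence $(x_k)$ with*

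$$f(x_k)\to\inf f,\qquad\|f'(x_k)\|\to0,\qquad\nu(f,x_k)\to0.$$

*When these statements hold, the least $\mu$ in (iii) is $\kappa(X)$, and (1) holds for some norm with $D=2$ and $K=1026\,\kappa(X)$.*

*Proof.* Lemma 2.3(iii) gives (i) ⇒ (ii). If (ii) holds, then Lemmas 4.1 and 2.3(ii) give $a(F)\le2\sqrt{\kappa(X)}$ for all nonzero finite-dimensional quotients $F$. Lemma 4.2 then yields (i) with the stated constants.

Assume (i). Theorem 2.4 with $r$ large gives (iii) with $\mu=\kappa(X)$, and Theorem 3.2 shows that no smaller $\mu$ works. Corollary 2.5 gives (iv).

To prove (v), fix $\delta>0$ and put

$$g:=f-\inf f+\frac{\delta}{2\kappa(X)}.$$

Choose $x_0$ with $g(x_0)<\delta/\kappa(X)$. Since $g>0$ on $X$, condition (4) must fail for $g$ with $c=\delta$ and $r=1$. Hence some $x$ satisfies

$$f(x)<\inf f+\delta,\qquad \|f'(x)\|<2\delta,\qquad \nu(f,x)>-2\delta.$$

This proves (v).

If (i) fails, then Example 4.1 contradicts (iii) and (iv), and Theorem 4.3 contradicts (v). □
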